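# Counting Is Hardest up to an Additive Constant: Completely Bounded Norms of Totally Nonnegative and Markov Workloads

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of the differentially private Gaussian factorization mechanism on a workload $W$ is governed by the completely bounded norm
$$\|W\|_{\mathsf{cb}}=\max_{U\ne0}\frac{\|U\bullet W\|}{\|U\|},$$
where $\bullet$ is the entrywise product. Henzinger and Upadhyay bounded this norm for the counting matrix $M_{\mathsf{count}}$ and the averaging matrix $M_{\mathsf{average}}$. Both matrices are totally nonnegative, and both are Green's matrices of Markov chains. We determine, up to an additive constant, the largest cb norm of a $T\times T$ matrix with entries in $[0,1]$ in each of these classes.

For totally nonnegative matrices, the norm is at most $\|M_{\mathsf{count}}\|_{\mathsf{cb}}+0.49$ for every $T$. If only the $2\times2$ minors are required to be nonnegative, the best coefficient of $\log T$ rises from $1/\pi$ to $4/\pi^2$. For Green's matrices, the norm is at most $\|M_{\mathsf{count}}\|_{\mathsf{cb}}+O(1)$. For lower-triangular Green's matrices, it is at most $\|M_{\mathsf{count}}\|_{\mathsf{cb}}+o(1)$.

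## 1 Introduction

An agency that monitors an epidemic seldom publishes only a running count. It discounts old reports, smooths the result, and projects how many patients will occupy each stage of care. In private learning, a stream of gradients similarly passes through momentum, a learning rate schedule, weight decay and averaging. Each such task releases $Wv$ for a stream $v\in[0,1]^T$ and a lower-triangular *workload matrix* $W$.

Given $W=LR$, the Gaussian factorization mechanism releases $Wv+\sigma_{\epsilon,\delta}\|R\|_{1\to2}Lz$. Here $z$ is standard Gaussian and $\sigma_{\epsilon,\delta}$ is the noise scale that gives $(\epsilon,\delta)$-privacy at sensitivity one. The noise does not depend on the data, so the answers can be released continually. For the best factorization, the largest standard deviation of an answer is $\sigma_{\epsilon,\delta}$ times
$$\|W\|_{\mathsf{cb}}=\min_{W=LR}\|L\|_{2\to\infty}\|R\|_{1\to2}.$$
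The two factors are the largest Euclidean norms of a row of $L$ and of a column of $R$.

Henzinger and Upadhyay [HU22] studied the constants in this norm for
$$M_{\mathsf{count}}[i,j]=\mathbf 1[i\ge j],\qquad M_{\mathsf{average}}[i,j]=\frac1i\,\mathbf 1[i\ge j].$$
Their square root factorization of $M_{\mathsf{count}}$ has cost
$$\sum_{k=0}^{T-1}a_k^2=\frac{\log T}{\pi}+O(1),\qquad a_k=\frac2\pi\int_0^{\pi/2}\cos^{2k}\theta\,\mathrm d\theta .\tag{1}$$

The two matrices belong to two classical families.

- A matrix is *totally nonnegative* if all its minors are nonnegative. A recursion $y_t=\alpha_ty_{t-1}+\beta_tv_t$ with $y_0=0$ and $\alpha_t,\beta_t\ge0$ has such a matrix, because its matrix is a product of nonnegative bidiagonal ones. The family is closed under products, so it contains every cascade of these recursions.
- A *Green's matrix* is $G=A^{-1}$, where $A$ is invertible with nonpositive off-diagonal entries and nonnegative row sums. Then $G[x,y]$ is the expected time spent at $y$ by the absorbed Markov chain with generator $-A$ started at $x$. The inverses of $M_{\mathsf{count}}$ and $M_{\mathsf{average}}$ are bidiagonal, with $i$-th rows $(-1,1)$ and $(1-i,i)$.

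Every matrix satisfies $\|W\|_{\mathsf{cb}}\ge\|W\|_{\max}$, its largest absolute entry. Averaging attains this bound with $R=\mathbb I$, so it is as easy as any workload with largest entry one. We ask about the other extreme:

> How large can the cb norm be in these families? Is any workload with entries at most one appreciably harder than counting?

We write $X[I,J]$ for a submatrix, $X_I=X[I,I]$, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for singular values. The operator, Frobenius and trace norms are $\|X\|$, $\|X\|_F$ and $\|X\|_{\mathsf{tr}}$. Logarithms are natural.

### 1.1 Our results

**Bounding totally nonnegative workloads.** Let
$$\widehat\gamma(T)=\frac1T\sum_{j=1}^T\csc\frac{(2j-1)\pi}{2T}.$$
This quantity is due to Mathias [Mat93]. It satisfies $\widehat\gamma(T)/2=\frac{\log T}\pi+0.481\ldots+o(1)$.

**Theorem 1.** *For every $T\ge1$ and every totally nonnegative $W\in[0,1]^{T\times T}$,*
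$$\|W\|_{\mathsf{cb}}\le\frac{\widehat\gamma(T)}2+0.69\le\|M_{\mathsf{count}}\|_{\mathsf{cb}}+0.49 .$$
*If $W$ has rank $r\ge1$, then also $\|W\|_{\mathsf{cb}}\le\frac{\log r}\pi+1.33$.*

Thus every cascade of the recursions above, scaled to have largest entry one, can be released with noise whose standard deviation exceeds that for counting by at most $0.49\,\sigma_{\epsilon,\delta}$. The number of stages and the variation of their coefficients over time are unrestricted.

The proof writes the cb norm $\nu$ as an integral involving the squared minors of $W$. Total nonnegativity places each minor in $[0,1]$, so the squares can be dropped. The resulting sum is a Pfaffian, which we bound in terms of $\nu$ again. This gives $2\nu-0.69\le\sqrt{2\widehat\gamma(T)\nu}$, and solving for $\nu$ yields the sharp coefficient $1/\pi$.

Minors of order greater than two cannot be ignored. Without them, sliding windows take the place of counting.

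**Theorem 2.** *If all $2\times2$ minors of $W\in[0,1]^{T\times T}$ are nonnegative, then*
$$\|W\|_{\mathsf{cb}}\le\frac4{\pi^2}\log T+O(1).$$
*The sliding window matrix $\mathbf 1[0\le i-j<\lceil T/\log T\rceil]$ satisfies this hypothesis and has cb norm at least $\frac4{\pi^2}\log T-O(\log\log T)$.*

**Bounding Markov workloads.** Let $C^*=(\gamma+\log(16/\pi))/\pi\approx0.7019$, where $\gamma$ is Euler's constant.

**Theorem 3.** *Let $G\in[0,1]^{T\times T}$ be a Green's matrix.*

*(a) With $a_k$ as in (1),*
$$\|G\|_{\mathsf{cb}}\le\sum_{k=0}^{T-1}a_k^2+\frac1{\sqrt2}.$$

*(b) If $G$ is lower triangular and $T\ge2$, then*
$$\|G\|_{\mathsf{cb}}\le\frac{\log T}\pi+C^*+O\big((\log T)^{-2/5}\big).$$
*The matrix $M_{\mathsf{count}}$ attains this bound up to the error term.*

All implied constants are absolute. Part (a) requires neither reversibility nor any restriction on the transition graph. It also covers the hitting probabilities $G[x,y]/G[y,y]$, which again form a Green's matrix. The proof applies a square root factorization after changing the speed of the chain at each state.

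Our proofs use duality and do not give factorizations in closed form. These can be computed to any accuracy by semidefinite programming. We do not prove that counting is the exact maximizer in either family. We also leave open whether $0.49$ in Theorem 1 can be replaced by $o(1)$.

### 1.2 Detailed Comparison with Previous Works

Mathias [Mat93] proved $\|M_{\mathsf{count}}\|_{\mathsf{cb}}\le(\widehat\gamma(T)+1)/2$. The square root factorization of [HU22] goes back to Bennett [Ben77]. Henzinger, Kalinin and Upadhyay [HKU25] narrowed the range of the additive constant. Henzinger, Kalinin, Upadhyay and Upadhyay [HKUU27] recently proved
$$\|M_{\mathsf{count}}\|_{\mathsf{cb}}=\frac{\log T}\pi+C^*+O\big((\log T)^{-1/3}\big)$$
with an explicit factorization. Theorem 3(b) extends their upper bound from one matrix to all lower-triangular Green's matrices with entries at most one.

Other workloads have been treated family by family. These include Toeplitz sums and sliding windows [HU25], constant momentum and weight decay [KL24], and learning rate schedules [KA25]. Those bounds depend on the parameters, and can be smaller than ours when the workload decays quickly.

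Matoušek, Nikolov and Talwar [MNT20] bound the cb norm by $O(\log T)$ times the largest value of $|\det W[I,J]|^{1/|I|}$. With Hadamard's inequality, this already gives the order $\log T$ in Theorem 1. To our knowledge, the sharp constant was not known for any of our three classes.

Several of our tools are borrowed. The integral formula for the trace norm is Coulson's [Cou40]. Gutman [Gut77] used it to show that paths maximize the energy of unweighted trees. Summing minors by Pfaffians comes from enumerative combinatorics [Oka89, Ste90, IW95]. Lemma 3 below is a discrete comparison principle in the spirit of Talenti [Tal76]. The embedding in the proof of Theorem 2 is a form of the unit interval representation of [SS94], and the lower bound in that theorem is a standard Lebesgue constant computation.

## 2 Concepts from operator algebra and total positivity

For nonnegative vectors $p,q$, let $P=\operatorname{diag}(p)$, $Q=\operatorname{diag}(q)$ and $p(I)=\sum_{i\in I}p_i$. The two definitions of the cb norm given above agree, and
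$$\|W\|_{\mathsf{cb}}=\max_{p,q}\|P^{1/2}WQ^{1/2}\|_{\mathsf{tr}},\tag{2}$$
where $p,q$ range over probability vectors (see [HU22, Section 2] and [MNT20]). By continuity, it suffices to prove upper bounds for positive $p,q$. The norm does not increase when rows or columns are deleted, repeated, or multiplied by numbers in $[0,1]$.

Define
$$\mathcal C[f]=\frac1\pi\int_0^\infty\frac{\log f(s)}{s^2}\,\mathrm ds .$$
For $c\ge0$, integration by parts gives
$$\mathcal C[1+c^2s^2]=c,\qquad\mathcal C[1+c^4s^4]=\sqrt2\,c.\tag{3}$$
In particular, $\|B\|_{\mathsf{tr}}=\mathcal C[\det(\mathbb I+s^2B^\top B)]$.

We use three classical facts.

**Hadamard's inequality** [FJ11]. The determinant of a square totally nonnegative matrix is at most the product of its diagonal entries.

**The Weyl–Horn inequalities** [Bha97]. For square matrices of the same size,
$$|\det(\mathbb I+X_1\cdots X_m)|\le\prod_j\big(1+\sigma_j(X_1)\cdots\sigma_j(X_m)\big).\tag{4}$$

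**Minor summation** [Ste90, IW95]. Let $A,C,X$ be $n\times n$ matrices, with $n$ even and $A,C$ skew-symmetric. Then
$$\Big(\sum_{|I|=|J|\text{ even}}\operatorname{Pf}(A_I)\,\det X[I,J]\,\operatorname{Pf}(C_J)\Big)^2=\det(\mathbb I-AXCX^\top),\tag{5}$$
where the empty term is $1$. Indeed, the minor summation formula evaluates the sum over $J$ as $\operatorname{Pf}(Y_I)$, with $Y=XCX^\top$. Up to an overall sign, $\sum_I\operatorname{Pf}(A_I)\operatorname{Pf}(Y_I)$ is the Pfaffian of $\left(\begin{smallmatrix}A&\mathbb I\\-\mathbb I&-Y\end{smallmatrix}\right)$, whose determinant is $\det(\mathbb I-AY)$.

Let $S$ be the $2T\times2T$ matrix with $S[i,j]=\operatorname{sgn}(j-i)$. Expansion along the first row shows that $\operatorname{Pf}(S_I)=1$ whenever $|I|$ is even. For $w\in\mathbb R_{>0}^{2T}$, put $S^w=\operatorname{diag}(w)^{1/2}S\operatorname{diag}(w)^{1/2}$. Then
$$\operatorname{Pf}(S^w_I)=\prod_{i\in I}\sqrt{w_i}.\tag{6}$$

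## 3 Proofs of the Main Results

We begin with three lemmas. The first assertion of Lemma 1 is due to Mathias [Mat93].

**Lemma 1.** *If the entries of $w\in\mathbb R_{>0}^{2T}$ sum to $2$, then $\|S^w\|_{\mathsf{tr}}\le2\widehat\gamma(T)$. Moreover, for $1\le r\le T$,*
$$\sum_{j\le2r}\sigma_j(S^w)\le\frac{8+4\log r}\pi .$$

*Proof.* For each $\omega$ with $\omega^{2T}=-1$, the vector $(\omega^k/\sqrt{2T})_k$ is an eigenvector of $S$ with eigenvalue $(1+\omega)/(1-\omega)$. These vectors are orthonormal. After multiplication by $\operatorname{diag}(w)^{1/2}$, each has squared norm $1/T$. The triangle inequality therefore gives
$$\|S^w\|_{\mathsf{tr}}\le\frac2T\sum_{j=1}^T\cot\theta_j,\qquad\theta_j=\frac{(2j-1)\pi}{4T}.$$
Pairing $\theta_j$ with $\pi/2-\theta_j$ and using $\cot\theta+\tan\theta=2\csc2\theta$ gives
$$\frac1T\sum_{j=1}^T\cot\theta_j=\widehat\gamma(T).\tag{7}$$

For the second assertion, divide $[0,2]$ into consecutive intervals of lengths $w_i$. Then $S^w$ is the compression of the integral operator with kernel $\operatorname{sgn}(y-x)$ to the span of their indicators. This operator has eigenfunctions $e^{\pm\imath(2j-1)\pi x/2}$ and singular values $4/((2j-1)\pi)$, each occurring twice. Compression does not increase singular values. Finally, $\frac2{2j-1}\le\log\frac j{j-1}$ for $j\ge2$. ∎

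The next lemma shows that little is lost by keeping only the minors of even order.

**Lemma 2.** *Let $\sigma_j\ge0$ and $\sum_j\sigma_j^2\le1$. Put $Z(s)=\prod_j(1+s^2\sigma_j^2)$ and $E(s)=\frac12\big(Z(s)^2+Z(\imath s)^2\big)$. Then*
$$\mathcal C[E]\ge2\sum_j\sigma_j-0.69 .$$

*Proof.* With $\phi(a)=(1-a)/(1+a)$,
$$\frac{E(s)}{Z(s)^2}=\frac12\Big(1+\prod_j\phi(s^2\sigma_j^2)^2\Big)\ge\frac12 .$$
If $a,b\ge0$ and $a+b\le1$, then $\phi(a)\phi(b)=\phi\big(\frac{a+b}{1+ab}\big)\ge\phi(a+b)\ge0$. So for $s\le1$ the ratio is at least
$$\frac{1+\phi(s^2)^2}2=\frac{1+s^4}{(1+s^2)^2}.$$
By (3) and integration by parts,
$$\begin{aligned}2\sum_j\sigma_j-\mathcal C[E]&\le\frac1\pi\int_0^1\log\frac{(1+s^2)^2}{1+s^4}\,\frac{\mathrm ds}{s^2}+\frac{\log2}\pi\\&=\frac1\pi\int_0^1\Big(\frac4{1+s^2}-\frac{4s^2}{1+s^4}\Big)\mathrm ds\\&=1-\frac1{\sqrt2}+\frac{\sqrt2}\pi\log(1+\sqrt2)<0.69 .\qquad∎\end{aligned}$$

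The last lemma compares an arbitrary chain with motion along a line at unit speed.

**Lemma 3.** *Let $G=A^{-1}$ be a Green's matrix with entries at most $1$, and let $q$ be a positive probability vector. Put $G_s=(A+sQ)^{-1}$. For a finite positive measure $\mu$ on $(0,\infty)$, define*
$$K=\int G_s\,\mathrm d\mu(s),\qquad k(r)=\int e^{-sr}\,\mathrm d\mu(s).$$
*Then, for every state $x$,*
$$\sum_yq_yK[x,y]^2\le\int_0^1k(r)^2\,\mathrm dr .$$

*Proof.* Fix $s>0$. Let $u\ge0$ be row $x$ of $G_s$, and put $m_y=sq_yu_y$.

For a nonempty set $J$ of states, let $h_y$ be the probability that the chain with generator $-A$ hits $J$ from $y$. The vector $e=Ah$ vanishes outside $J$. It is nonnegative on $J$, because $h=1$ there and $h\le1$ everywhere. For $y\in J$, we have $1=(Ge)_y\le\sum_ze_z$. Hence
$$1\ge h_x=u(A+sQ)h\ge\min_{y\in J}u_y+m(J).\tag{8}$$

List any set $I$ as $y_1,y_2,\dots$ in decreasing order of $u$, and put $\rho_j=1-\sum_{i\le j}m_{y_i}$. Applying (8) to $\{y_1,\dots,y_j\}$ gives $u_{y_j}\le\rho_j$. Therefore
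$$\rho_{j-1}=\rho_j+sq_{y_j}u_{y_j}\le e^{sq_{y_j}}\rho_j .$$
It follows that $m(I)\le1-e^{-sq(I)}$. Divide by $s$ and integrate against $\mu$. With $f=K[x,:]$, this gives
$$\sum_{y\in I}q_yf_y\le\int_0^{q(I)}k(r)\,\mathrm dr .$$

Now take $I=\{y:f_y>\tau\}$ and integrate over $\tau>0$. The result is $\sum_yq_yf_y^2\le\int_0^1kf^*$, where $f^*$ is the decreasing rearrangement of $f$ with respect to $q$. Since $\int_0^1(f^*)^2=\sum_yq_yf_y^2$, the Cauchy–Schwarz inequality finishes the proof. ∎

### 3.1 Proof of Upper Bounds

#### 3.1.1 Proof of Upper Bounds in Theorem 1

Fix positive probability vectors $p,q$. Put $B=P^{1/2}WQ^{1/2}$ and $\nu=\|B\|_{\mathsf{tr}}$. Since $\|B\|_F\le1$, Lemma 2 applies to the singular values of $B$.

We work with two copies:
$$W'=W\oplus W,\qquad B'=B\oplus B,\qquad p'=(p,p),\qquad q'=(q,q).$$
By the Cauchy–Binet formula, $Z(s)^2=\sum_{|I|=|J|}s^{2|I|}\det B'[I,J]^2$. Replacing $s$ by $\imath s$ changes the signs of the terms of odd order, so
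$$E(s)=\sum_{|I|=|J|\text{ even}}s^{2|I|}\det B'[I,J]^2 .$$

The matrix $W'$ is totally nonnegative. By Hadamard's inequality, each of its minors lies in $[0,1]$ and is thus at least its own square. Together with (6), this gives
$$\det B'[I,J]^2\le\prod_{i\in I}p'_i\prod_{j\in J}q'_j\,\det W'[I,J]=\operatorname{Pf}(S^{p'}_I)\,\det B'[I,J]\,\operatorname{Pf}(S^{q'}_J).$$
Apply (5) with $X=s^2B'$, and then (4):
$$E(s)^2\le\det\big(\mathbb I-s^4S^{p'}B'S^{q'}B'^\top\big)\le\prod_{j=1}^{2T}\Big(1+s^4\sigma_j(S^{p'})\,\sigma_j(S^{q'})\,\sigma_j(B')^2\Big).$$
By (3), Hölder's inequality and Lemma 1,
$$2\,\mathcal C[E]\le\sqrt2\sum_j\sigma_j(S^{p'})^{1/4}\sigma_j(S^{q'})^{1/4}\sigma_j(B')^{1/2}\le\sqrt2\,\sqrt{2\widehat\gamma(T)}\,\sqrt{2\nu}.\tag{9}$$
Lemma 2 and the arithmetic–geometric mean inequality now yield
$$2\nu-0.69\le\sqrt{2\widehat\gamma(T)\,\nu}\le\nu+\frac{\widehat\gamma(T)}2 .$$
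By (2), this proves the first inequality of Theorem 1.

If $W$ has rank $r$, only the terms with $j\le2r$ contribute to (9). Lemma 1 then allows us to replace $\widehat\gamma(T)$ by $(4+2\log r)/\pi$. This gives
$$\nu\le\frac{\log r}\pi+\frac2\pi+0.69\le\frac{\log r}\pi+1.33 .\qquad∎$$

#### 3.1.2 Proof of the Upper Bound in Theorem 2

Delete the zero rows and columns of $W$. Divide each row by its maximum, and then each column by its maximum. The resulting matrix $V$ has entries in $[0,1]$, has a $1$ in every row and column, and satisfies $\|W\|_{\mathsf{cb}}\le\|V\|_{\mathsf{cb}}$. For $i\le i'$ and $j\le j'$,
$$\min\{V[i,j],V[i',j']\}\ge V[i,j]V[i',j']\ge V[i,j']V[i',j].\tag{10}$$
Write $V=\int_0^1F_\tau\,\mathrm d\tau$ with $F_\tau=\mathbf 1[V\ge\tau]$. It suffices to bound each $\|F_\tau\|_{\mathsf{cb}}$.

*Each row of $F_\tau$ is an interval $[l_i,r_i]$.* Let $j_1<j<j_2$, and choose $i'$ with $V[i',j]=1$. By (10), $V[i,j]\ge V[i,j_2]$ if $i\le i'$, and $V[i,j]\ge V[i,j_1]$ if $i\ge i'$.

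*Both endpoints are nondecreasing in $i$.* Suppose that $i<i'$ and $r_{i'}<r_i$. Choose $j\le r_{i'}$ with $V[i',j]=1$. Then (10) gives $V[i',r_i]\ge V[i,r_i]\ge\tau$, a contradiction. Reversing the order of the rows and of the columns handles $l_i$.

We next embed $F_\tau$ in a sliding window matrix. The sequences $b_i=l_i-1+\frac i{T+1}$ and $c_i=r_i+\frac i{T+1}$ are strictly increasing. Let $h:\mathbb R\to\mathbb R$ interpolate $h(b_i)=c_i$ linearly, with slope one outside the range of the $b_i$. Then $h$ is an increasing bijection with $h(t)\ge t+1$, and
$$F_\tau[i,j]=1\iff j\in(b_i,h(b_i)].$$
Every two-sided orbit of $h$ meets every interval $(t,h(t)]$ exactly once. The column indices lie in $w\le T$ distinct orbits. Enumerate the union of these orbits by $\mathbb Z$ in increasing order. Each row becomes a window of exactly $w$ consecutive integers.

Thus $F_\tau$ consists of rows and columns, possibly repeated, of the doubly infinite matrix
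$$\mathbf 1[0\le i-j<w]=\frac1{2\pi}\int_0^{2\pi}D_w(\theta)e^{-\imath(i-j)\theta}\,\mathrm d\theta,\qquad D_w(\theta)=\sum_{k=0}^{w-1}e^{\imath k\theta}.$$
Each matrix $(e^{-\imath(i-j)\theta})_{i,j}$ has weighted trace norm one in (2). By the classical estimate for Lebesgue constants [Zyg02],
$$\|F_\tau\|_{\mathsf{cb}}\le\Lambda_w:=\frac1{2\pi}\int_0^{2\pi}|D_w|=\frac4{\pi^2}\log w+O(1).\qquad∎$$

#### 3.1.3 Proof of the Upper Bound in Theorem 3(a)

Fix positive probability vectors $p,q$. With $G_s$ as in Lemma 3, define
$$K=\frac{2\sqrt T}\pi\int_0^{\pi/2}G_{T\sin^2\theta}\,\mathrm d\theta .$$
For $\operatorname{Re}z>0$,
$$\Big(\frac{2\sqrt T}\pi\int_0^{\pi/2}\frac{\mathrm d\theta}{z+T\sin^2\theta}\Big)^2=\frac1z-\frac1{z+T}.$$
The spectrum of $Q^{-1}A$ lies in this half-plane, by Gershgorin's theorem and invertibility. Since $G_sQ=(Q^{-1}A+s\mathbb I)^{-1}$, the holomorphic functional calculus gives
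$$G=KQK+G_T .$$
Consequently,
$$\|P^{1/2}GQ^{1/2}\|_{\mathsf{tr}}\le\|P^{1/2}KQ^{1/2}\|_F\,\|Q^{1/2}KQ^{1/2}\|_F+\sqrt T\,\|P^{1/2}G_TQ^{1/2}\|_F .$$

Each squared Frobenius norm here is an average of row sums to which Lemma 3 applies. The last term is at most $\big(T\int_0^1e^{-2Tr}\,\mathrm dr\big)^{1/2}\le1/\sqrt2$. The first term is at most $\int_0^1k^2$, where
$$k(r)=\frac{2\sqrt T}\pi\int_0^{\pi/2}e^{-rT\sin^2\theta}\,\mathrm d\theta=\sqrt T\sum_{j\ge0}e^{-rT}\frac{(rT)^j}{j!}\,a_j .$$
Let $N_t$ be a Poisson variable with mean $t$. Two applications of Jensen's inequality give
$$\int_0^1k^2\le\sum_{j\ge0}a_j^2\int_0^T\Pr[N_t=j]\,\mathrm dt=\mathbb E\sum_{j<N_T}a_j^2\le\sum_{j<T}a_j^2 .$$
The equality uses $\int_0^T\Pr[N_t=j]\,\mathrm dt=\Pr[N_T>j]$. The last step uses that $a_j$ is decreasing, so the partial sums of $a_j^2$ are concave. ∎

#### 3.1.4 Proof of the Upper Bound in Theorem 3(b)

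**Reduction to forests.** Since $G$ is lower triangular, the chain never returns to a state it has left. Let every state independently choose its successor, or absorption, according to the jump probabilities. This produces a random rooted forest. Write $\mathcal T_y$ for the subtree consisting of $y$ and its descendants, and put $F[x,y]=\mathbf 1[x\in\mathcal T_y]$. Then $G[x,y]=G[y,y]\,\mathbb EF[x,y]$.

It therefore suffices to bound $\nu=\|F\|_{\mathsf{cb}}$ for a fixed forest. We may assume that $T$ is large and $\nu\ge\frac{\log T}\pi$. For probability vectors $p,q$, put
$$X_p=Q^{1/2}F^\top PFQ^{1/2},\qquad Z_p(s)=\det(\mathbb I+s^2X_p).$$
We write $X_q$ and $Z_q$ for the same objects with $p$ replaced by $q$.

**A bound for large $s$.** Starting from the leaves, define
$$u_y=sp_y+\sum_{c\text{ child of }y}m_c,\qquad m_y=\frac{u_y}{1+sq_yu_y}.$$
We claim that
$$Z_p(s)=\prod_y(1+sq_yu_y).\tag{11}$$
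Suppose first that $q>0$. Since $\det F=1$, the ratio $Z_p(s)/\det(sQ)$ is the determinant of the quadratic form
$$\sum_y\Big(\frac{(f_y-f_{\operatorname{parent}(y)})^2}{sq_y}+sp_yf_y^2\Big),$$
where the parent of a root has value zero. Eliminating $f_y$ after its children produces the pivot $u_y+1/(sq_y)$ and the term $m_yf_{\operatorname{parent}(y)}^2$. This proves (11), and continuity extends it to all $q$.

Write $1+sq_yu_y=e^{2t_y}$. Then $sq_y(u_y-m_y)=4\sinh^2t_y$, and telescoping gives $\sum_y(u_y-m_y)\le s$. By Cauchy–Schwarz, $\sum_y2\sinh t_y\le s$. Jensen's inequality now gives, for all $p,q$,
$$\log Z_p(s)\le2T\operatorname{arsinh}\frac s{2T}\le s.\tag{12}$$

**A bound for equal weights.** We claim that
$$Z_q(s)\le\cosh s\,\prod_y(1+s^2q_y^2).\tag{13}$$
Take $p=q$. For a disjoint union $J$ of subtrees, let $z$ be the product in (11) restricted to $J$. Let $w$ be $z$ times the sum of $m_y$ over the roots of $J$. We show by induction that, in each coordinate,
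$$(z,w)\le\prod_{y\in J}(1+s^2q_y^2)\cdot\big(\cosh(sq(J)),\ \sinh(sq(J))\big).$$
The empty forest has $(z,w)=(1,0)$. A disjoint union combines two pairs into $(zz',\,wz'+zw')$. Adding a common root $y$, with $a=sq_y$, multiplies the pair by
$$\begin{pmatrix}1+a^2&a\\a&1\end{pmatrix}\le(1+a^2)\begin{pmatrix}\cosh a&\sinh a\\\sinh a&\cosh a\end{pmatrix}\quad\text{(entrywise)}.$$
Both operations preserve the bound, by the addition formulas. This proves (13).

**Optimal weights are nearly equal on subtrees.** Let $p,q$ attain (2) for $F$, and put $B=P^{1/2}FQ^{1/2}$. Choose an orthogonal $U$ with $\operatorname{tr}(U^\top B)=\nu$. Then
$$\sqrt p^{\,\top}(U\bullet F)\sqrt q=\nu\ge\|U\bullet F\|,$$
so $\sqrt p$ and $\sqrt q$ are leading singular vectors of $U\bullet F$. Hence $U\bullet B$ has row sums $\nu p_x$ and column sums $\nu q_y$. Column $y$ of $B$ has norm at most $\sqrt{q_y}$, and so $q_y\le\nu^{-2}$.

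For $J=\mathcal T_y$, the block $B[J^c,J]$ vanishes. The block $B[J,J^c]$ has rank at most one and Frobenius norm at most one. Subtracting the column sums over $J$ from the row sums over $J$ gives
$$\nu\,|p(J)-q(J)|\le\|B[J,J^c]\|_{\mathsf{tr}}\le1 .$$

We have $X_p[y,y']=\sqrt{q_yq_{y'}}\,p(\mathcal T_y\cap\mathcal T_{y'})$, and two subtrees are either nested or disjoint. Thus $\Delta=X_p-X_q$ satisfies $|\operatorname{tr}\Delta|\le1/\nu$ and $\|\Delta\|_F\le1/\nu$.

Put $Y=\mathbb I-(\mathbb I+s^2X_q)^{-1}$. By (12), $\|Y\|_F^2\le\operatorname{tr}Y\le\log Z_q(s)\le s$. Concavity of $\log\det$, followed by (13), gives
$$\log Z_p(s)\le\log Z_q(s)+s^2\operatorname{tr}\big((\mathbb I-Y)\Delta\big)\le\log\cosh s+\frac{s^2}{\nu^2}+\frac{s^2(1+\sqrt s)}\nu .\tag{14}$$

**Integration.** In $\nu=\mathcal C[Z_p]$, use (14) for $s\le b:=(\log T)^{2/5}$ and (12) for $s>b$. We need the classical evaluation
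$$\int_0^b\frac{\tanh s}s\,\mathrm ds=\log\frac{4b}\pi+\gamma+O(e^{-2b}).$$
Integration by parts gives
$$\begin{aligned}\int_0^b\frac{\log\cosh s}{s^2}\,\mathrm ds&=\log\frac{4b}\pi+\gamma-1+O(1/b),\\\int_b^\infty\frac{2T\operatorname{arsinh}(s/2T)}{s^2}\,\mathrm ds&=1+\log\frac{4T}b+O(b^2/T^2).\end{aligned}$$
The error terms in (14) contribute $O(b^{3/2}/\nu)=O(1/b)$. Adding these estimates,
$$\pi\nu\le\log T+\gamma+\log\frac{16}\pi+O\big((\log T)^{-2/5}\big).\qquad∎$$

### 3.2 Proof of Lower Bounds

#### 3.2.1 Proof of Lower Bounds in Theorems 1 and 3

The singular values of $M_{\mathsf{count}}$ are $\frac12\csc\frac{(2j-1)\pi}{4T+2}$ for $1\le j\le T$ [MNT20]. The $j$-th is at least $\frac12\csc\theta_j$, with $\theta_j$ as in Lemma 1. Take uniform weights in (2). By (7) and convexity of the tangent,
$$\|M_{\mathsf{count}}\|_{\mathsf{cb}}-\frac{\widehat\gamma(T)}2\ge\frac1{2T}\sum_{j=1}^T(\csc\theta_j-\cot\theta_j)=\frac1{2T}\sum_{j=1}^T\tan\frac{\theta_j}2\ge\frac12\tan\frac\pi8>0.2 .$$
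This is the second inequality of Theorem 1.

The sharpness of Theorem 3(b) follows from the known estimate [HKU25; HKUU27, Lemma 2.4]
$$\|M_{\mathsf{count}}\|_{\mathsf{cb}}\ge\frac{\|M_{\mathsf{count}}\|_{\mathsf{tr}}}T=\frac{\log T}\pi+C^*+O\Big(\frac{\log T}T\Big).\qquad∎$$

#### 3.2.2 Proof of the Lower Bound in Theorem 2

Let $N[i,j]=\mathbf 1[0\le i-j<w]$ with $w\le T$. If $i<i'$ and $j<j'$, then both $i-j$ and $i'-j'$ lie between $i-j'$ and $i'-j$. Hence every $2\times2$ minor of $N$ is nonnegative.

The circulant matrix $C[i,j]=\mathbf 1[(i-j)\bmod T<w]$ differs from $N$ by a triangle of ones of side $w-1$. That triangle has trace norm $O(w\log w)$. Moreover,
$$\frac{\|C\|_{\mathsf{tr}}}T=\frac1T\sum_{k=0}^{T-1}\Big|D_w\Big(\frac{2\pi k}T\Big)\Big|\ge\Lambda_w-\frac1T\int_0^{2\pi}|D_w'|\ge\Lambda_w-\frac{2\pi w\Lambda_w}T,$$
where the last step is Bernstein's inequality in $L^1$ [Zyg02]. Thus $\|N\|_{\mathsf{cb}}\ge\Lambda_w-O(w\log w/T)$. Taking $w=\lceil T/\log T\rceil$ proves the claim. ∎

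## References

[Ben77] G. Bennett. Schur multipliers. *Duke Math. J.* 44, 1977.

[Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[Cou40] C. A. Coulson. On the calculation of the energy in unsaturated hydrocarbon molecules. *Proc. Cambridge Philos. Soc.* 36, 1940.

[FJ11] S. Fallat and C. Johnson. *Totally Nonnegative Matrices*. Princeton University Press, 2011.

[Gut77] I. Gutman. Acyclic systems with extremal Hückel π-electron energy. *Theor. Chim. Acta* 45, 1977.

[HKU25] M. Henzinger, N. Kalinin, and J. Upadhyay. Normalized square root: Sharper matrix factorization bounds for differentially private continual counting. arXiv:2509.14334.

[HKUU27] M. Henzinger, N. Kalinin, J. Upadhyay, and S. Upadhyay. Tight bound on differentially private continual counting. arXiv:2612.44794.

[HU22] M. Henzinger and J. Upadhyay. Constant matters: Fine-grained complexity of differentially private continual observation using completely bounded norms. Preprint, 2022.

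[HU25] M. Henzinger and J. Upadhyay. Improved differentially private continual observation using group algebra. arXiv:2412.02840.

[IW95] M. Ishikawa and M. Wakayama. Minor summation formula of Pfaffians. *Linear Multilinear Algebra* 39, 1995.

[KA25] N. Kalinin and J. D. Andersson. Learning rate scheduling with matrix factorization for private training. arXiv:2511.17994.

[KL24] N. Kalinin and C. Lampert. Banded square root matrix factorization for differentially private model training. arXiv:2405.13763.

[Mat93] R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.* 14, 1993.

[MNT20] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020.

[Oka89] S. Okada. On the generating functions for certain classes of plane partitions. *J. Combin. Theory Ser. A* 51, 1989.

[SS94] M. Sen and B. K. Sanyal. Indifference digraphs: A generalization of indifference graphs and semiorders. *SIAM J. Discrete Math.* 7, 1994.

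[Ste90] J. Stembridge. Nonintersecting paths, Pfaffians, and plane partitions. *Adv. Math.* 83, 1990.

[Tal76] G. Talenti. Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa* 3, 1976.

[Zyg02] A. Zygmund. *Trigonometric Series*, third edition. Cambridge University Press, 2002.
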